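# Cross-Validation Conformal Risk Control with Any Number of Folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation conformal risk control (CV-CRC), due to Cohen, Park, Simeone and Shamai, tunes one threshold on the out-of-fold losses of $N$ examples split into $K$ folds. Its guarantee needs permutation-invariant training and a safety margin of order $1/K$, which does not shrink as data accumulate. We prove that, for conditionally i.i.d. data, a margin of order $K/N$ suffices for every $K\ge2$ and all training rules. This holds even if only two of the $K$ fold sets are merged. A matching lower bound shows that $K/N$ is the exact worst-case order. Under the original assumptions, we also replace the margin $1/(K+1)$ by $1/(Kq+1)$ whenever $q$ divides the fold size and a suitable Steiner system exists.

## I. Introduction

### A. Context and Motivation

A set predictor should keep its average loss below a prescribed level $\alpha$ while returning small sets. Conformal risk control (CRC) [2] meets the first requirement by tuning a threshold on held-out data. Cohen et al. [1] avoid the hold-out through cross-validation. Their method, CV-CRC, trains $K$ models, tunes a common threshold on all out-of-fold losses, and returns the union of the $K$ resulting sets.

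The main theorem of [1] asks the cross-validation loss to fall below $\alpha$ by about $1/K$. This is a severe demand for the usual numbers of folds. For losses in $[0,1]$ and $\alpha=0.1$, five folds certify only the entire label space, and ten folds require a cross-validation loss of $0.01$, however large $N$ is. This paper studies how much margin is really needed.

### B. State of the Art

For the miscoverage loss and $K=N$, CV-CRC corresponds to the jackknife-minmax of Barber et al. [3], whose margin is of order $1/N$. For general $K$, the same authors prove miscoverage at most $2\alpha+\sqrt{2/N}$ for a different construction, CV+. Gasparin and Ramdas [4] shrink the related cross-conformal sets while keeping a guarantee of type $2\alpha$. Gasparin [5] removes the factor of two by randomizing the level, and the $K$-fold statistic in that work again carries a full dummy fold. These results concern miscoverage only.

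For general losses, Bai and Ramdas [6] uniformly improve CRC for a fixed trained model. Angelopoulos [7] handles non-monotonic losses under a stability condition. We know of no earlier improvement of [1, Theorem 1].

### C. Main Contributions

- Theorem 1 reduces the margin to $250K/N$ for conditionally i.i.d. data. It removes both the lower limit on $K$ and permutation invariance, and it applies to a subset of the CV-CRC set.
- Theorem 2 shows that the order $K/N$ is optimal in this generality, for all $K$ and $N$.
- Theorem 3 contains the theorem of [1] as a special case and improves it already for small data sets. With ten folds and $N$ divisible by $90$, the margin falls from $1/11$ to $1/91$.

Sec. II fixes notation, Sec. III states the results, and Sec. IV evaluates them. The proofs are in the supplementary material.

## II. Background

The data set $\mathcal D$ has $N$ examples $z=(x,y)$. It is divided by a fixed rule into $K\ge2$ folds $\mathcal D_1,\dots,\mathcal D_K$ of size $n=N/K$. The loss $\ell(y,\Gamma)$ lies in $[0,1]$ and does not increase when the set $\Gamma\subseteq\mathcal Y$ grows. Other bounded ranges reduce to this one by rescaling.

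Training on $\mathcal D_{-k}=\mathcal D\setminus\mathcal D_k$ gives a nonconformity score $\mathrm{NC}_k(\cdot\,|\mathcal D_{-k})$ with values in $[-\infty,\infty]$. We call the training *symmetric* if this score depends only on the unordered training examples. In general it may also depend on their order and on $k$. For $\lambda\in[-\infty,\infty]$, put
$$
\Gamma_{k,\lambda}(x)=\{y:\mathrm{NC}_k((x,y)|\mathcal D_{-k})\le\lambda\},\qquad \ell_k(z,\lambda)=\ell(y,\Gamma_{k,\lambda}(x)).\tag{1}
$$
All maps are assumed measurable. We take $\ell_k(z,\cdot)$ to be right-continuous, as in [2], and $\ell(y,\mathcal Y)=0$. For a working level $\beta\in[0,1]$, the minimum
$$
\lambda_\beta=\min\Big\{\lambda:\frac1N\sum_{k=1}^K\sum_{z\in\mathcal D_k}\ell_k(z,\lambda)\le\beta\Big\}\tag{2}
$$
is then attained. The CV-CRC set and its risk are
$$
\Gamma^{\rm CV}(x)=\bigcup_{k=1}^K\Gamma_{k,\lambda_\beta}(x),\qquad R(\beta)=\mathbb E\,\ell(y,\Gamma^{\rm CV}(x)),\tag{3}
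$$
where the expectation is over $\mathcal D$ and the test pair $(x,y)$.

In this notation, [1, Theorem 1] states that symmetric training gives
$$
R(\beta)\le\beta+\frac{1-\beta}{K+1}.\tag{4}
$$
Its proof treats the data and the test pair as part of $N+n$ exchangeable examples. The right-hand side of (4) can be made at most $\alpha$ only if $K\ge1/\alpha-1$. A better bound permits a larger $\beta$, and hence sets that are no larger for every data set and every input.

We call the examples *conditionally i.i.d.* if the data and the test pair are i.i.d. given some latent variable. This covers the hierarchical regression model of [1].

## III. Risk Control with a Vanishing Margin

Let $J,J'$ be independent uniform draws from $\{1,\dots,K\}$, independent of all examples. Define
$$
\Gamma^{\rm pair}(x)=\Gamma_{J,\lambda_\beta}(x)\cup\Gamma_{J',\lambda_\beta}(x)\subseteq\Gamma^{\rm CV}(x),\tag{5}
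$$
and denote its risk by $R^{\rm pair}(\beta)$.

**Theorem 1.** *For conditionally i.i.d. examples, any $K\ge2$, any training rules and any $\beta\in[0,1]$,*
$$
R(\beta)\le R^{\rm pair}(\beta)\le\beta+250\,\frac KN.\tag{6}
$$
*In particular, if $N\ge250K/\alpha$, both predictors have risk at most $\alpha$ when $\beta=\alpha-250K/N$.*

No stability is assumed, so one example may alter $K-1$ of the models arbitrarily. The proof shows that the threshold can overfit substantially only if the fold models disagree, and that the union in (5) gains more from this disagreement than the overfitting costs. It borrows two tools: the stability obtained by adding Laplace-type noise [8], and the posterior resampling used to derive generalization from differential privacy [9]. The noise appears only in the analysis.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For every $K\ge2$, $n\ge1$ and $\beta\in[10^{-8},1/2]$, there are an i.i.d. distribution, a loss and training rules for which*
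$$
R(\beta)\ge\beta+c_0\,\frac KN .
$$

The worst-case excess risk of CV-CRC is therefore $\Theta(K/N)$. The rules in Theorem 2 use the fold indices when $K$ is large. For symmetric training, more can be said.

A *Steiner system* $S(2,q+1,v)$ consists of $v$ points and a family of $(q+1)$-point subsets, called lines, such that any two points lie on exactly one line.

**Theorem 3.** *Let the training be symmetric, let $q$ divide $n$, and put $v=Kq+1$. Suppose that an $S(2,q+1,v)$ exists. If the data and the test pair are part of $N+n/q$ exchangeable examples, then*
$$
R(\beta)\le\beta+\frac{1-\beta}{Kq+1}.\tag{7}
$$
*If the examples are conditionally i.i.d., then also*
$$
R(\beta)\le\beta+\frac{2}{v}\sqrt{\frac{q\log(3v)}{n}}.\tag{8}
$$

The system exists in each of the following cases.

- $q=1$ and $K$ is arbitrary. Here (7) is exactly (4).
- $q$ is a prime power and $K=q+1$ (a projective plane).
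- $q+1$ is a prime power and $K=q+2$ (an affine plane).
- $q+1$ divides $K(K-1)$, and $K$ is large enough in terms of $q$ (Wilson's theorem [10]).

For $q=n$, the bound (7) is $(N\beta+1)/(N+1)$. This is attained by the miscoverage loss with an untrained continuous score whenever $N\beta$ is an integer.

The proof of (7) extends the extra-fold argument of [1], [3]. Block designs have been used before to choose validation splits [11]. Here the procedure remains ordinary $K$-fold cross-validation, and the design enters only the proof.

**Corollary 1.** *For symmetric training, conditionally i.i.d. examples and every $K\ge2$,*
$$
R(\beta)\le\beta+10\,\big(\log(3K+3)\big)^{1/3}N^{-2/3}.
$$

Indeed, the excess risk is at most $a=250K/N$ by (6). It is at most $b=2\sqrt{\log(3K+3)/(KN)}$ by (8) with $q=1$. Finally, $\min(a,b)\le(ab^2)^{1/3}$.

## IV. Examples

### A. Certified Working Levels

The table lists working levels $\beta$ that guarantee risk at most $\alpha=0.1$. The entries are computed from the bounds.

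| $K$ | $N$ | Training | Level from (4) | New level | Bound used |
|---|---|---|---|---|---|
| 5 | 100 | symmetric | none | 0.055 | (7), $q=4$ |
| 10 | 90 | symmetric | 0.010 | 0.090 | (7), $q=9$ |
| 20 | 380 | symmetric | 0.055 | 0.097 | (7), $q=19$ |
| 5 | $10^4$ | symmetric | none | 0.091 | (8), $q=4$ |
| 5 | $10^6$ | arbitrary | none | 0.098 | (6) |

Because of its constant, (6) is smaller than (4) only when $N>250K(K+1)/(1-\beta)$. For small data sets, Theorem 3 is the relevant result.

### B. Three Folds of Two Examples

Place seven examples on the Fano plane, with lines 123, 145, 167, 246, 257, 347 and 356. When example 1 is the test pair, take the folds 23, 45, 67. When example 2 is the test pair, take 13, 46, 57. Both runs train a model on $\{4,5,6,7\}$. Any two of the seven runs share a model in this way, and this is what lowers the margin from $1/4$ to $1/7$.

## V. Conclusion

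CV-CRC controls the risk with any number of folds and any training rule, and the margin it needs has exact order $K/N$. For fixed $K$, the resulting rate $1/N$ is optimal even for symmetric training. The constants in Theorems 1 and 2 have not been optimized. We leave open whether symmetric training admits a margin $O(1/N)$ uniformly in $K$. Theorem 3 proves this when an $S(2,n+1,N+1)$ exists, and Corollary 1 gives a weaker rate for all $K$.

---

# Supplementary Material

## Appendix A. Proof of Theorem 1

The first inequality in (6) follows from (5). For the second, we condition on the latent variable and on any independent training seeds. The examples are then i.i.d. with some law $P$.

For a function $f$ of one example, write
$$
\mu f=n\int f\,dP,\qquad \|f\|=\mu|f|,\qquad W_k(f)=\sum_{z\in\mathcal D_k}f(z)-\mu f .
$$
Appendices A–D use the constants
$$
\eta=\tfrac1{20},\qquad\theta=\tfrac1{15},\qquad\epsilon=\tfrac1{200},\qquad c=107 .
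$$

We first index each model by its population loss instead of by $\lambda$. The following lemma is proved in Appendix B.

**Lemma 1.** *There are functions $L_k(u)=L_k(\cdot,u)$, $u\in\mathbb R$, with values in $[0,1]$, that are determined by $\mathcal D_{-k}$ and are nondecreasing and left-continuous in $u$. They satisfy $\mu L_k(u)=\min\{n,\max\{u,0\}\}$. For every $\lambda$,*
$$
L_k\big(z,\mu\ell_k(\cdot,\lambda)\big)\le\ell_k(z,\lambda)
$$
*for all $z$, with equality for $P$-almost all $z$.*

In particular, $\|L_k(u)-L_k(u')\|\le|u-u'|$. Define
$$
u_k=\mu\ell_k(\cdot,\lambda_\beta),\qquad X_k(u)=W_k(L_k(u)),\qquad d_{jk}=\|L_j(u_j)-L_k(u_k)\|,
$$
and let $d=K^{-2}\sum_{j,k}\mathbb E\,d_{jk}$ be the mean disagreement between models. Note that $|u_j-u_k|\le d_{jk}$. By (2) and Lemma 1,
$$
\delta:=n\beta-\frac1K\sum_k\big(u_k+X_k(u_k)\big)\ge0.\tag{9}
$$
The loss of a union is at most the smaller of the two losses, and $\min(a,b)=(a+b-|a-b|)/2$. Therefore
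$$
nR^{\rm pair}(\beta)\le\frac1K\sum_k\mathbb E\,u_k-\frac d2
=n\beta-\mathbb E\,\delta-\frac d2-\frac1K\sum_k\mathbb E\,X_k(u_k).\tag{10}
$$

To bound the last term, we approximate $u_k$ by a quantity that is stable in fold $k$. Call $(\sigma_1,\dots,\sigma_K)$ *admissible* if each $\sigma_k$ is a bounded integer-valued function of $\mathcal D$ that changes by at most one when one example of $\mathcal D_k$ is replaced. Its dependence on the other folds is unrestricted.

Let $\zeta$ be an integer-valued variable, independent of the data, with $\Pr(\zeta=h)\propto e^{-\epsilon|h|}$. Then $\mathbb E|\zeta|=1/\sinh\epsilon\le200$. For an admissible tuple, put
$$
V_k=\sigma_k+\zeta,\qquad r_k=\mathbb E|u_k-V_k|,\qquad r=\frac1K\sum_kr_k .
$$
Let $r^*$ be the infimum of $r$ over admissible tuples. It is finite, since the zero tuple is admissible. The next two lemmas hold for every admissible tuple and are proved in Appendices C and D.

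**Lemma 2.** *Let $\Xi_k=\sup_{u\in\mathbb R}\{|X_k(u)-X_k(V_k)|-2\eta|u-V_k|\}$. Then $\mathbb E\,\Xi_k\le c+2$ and $\mathbb E\,X_k(V_k)\ge-1$.*

**Lemma 3.** *For all $j,k$, there is a data-dependent, uniformly bounded, $2\eta$-Lipschitz function $\Psi_{jk}:\mathbb R\to\mathbb R$ such that*
$$
\mathbb E\,|X_j(u_j)-\Psi_{jk}(u_k)|\le3c+2+10\eta\,r_j+8\eta\,\mathbb E\,d_{jk}.\tag{11}
$$
*For $j\ne k$, it does not depend on $\mathcal D_k$. For $j=k$, it changes by at most one, uniformly in its argument, when one example of $\mathcal D_k$ is replaced.*

Lemma 2 gives $-\mathbb E\,X_k(u_k)\le c+3+2\eta r_k$. Averaging over $k$ and taking the infimum, we obtain
$$
-\frac1K\sum_k\mathbb E\,X_k(u_k)\le110+0.1\,r^*.\tag{12}
$$

We now bound $r^*$ by constructing a new admissible tuple from any given one. Let
$$
G_k(u)=u+\frac1K\sum_j\Psi_{jk}(u).
$$
This function is continuous, and $G_k(u')-G_k(u)\ge0.9(u'-u)$ for $u'\ge u$. Hence $G_k(t_k)=n\beta$ has a unique solution $t_k$, which is bounded. Replacing one example of $\mathcal D_k$ changes $G_k$ by at most $1/K\le1/2$, so it changes $t_k$ by less than one. The tuple $(\lfloor t_k\rfloor)_k$ is therefore admissible, and
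$$
r^*\le201+\frac1K\sum_k\mathbb E|u_k-t_k| .
$$
By (9),
$$
0.9\,|u_k-t_k|\le|G_k(u_k)-n\beta|\le\delta+\frac1K\sum_j\big(d_{jk}+|X_j(u_j)-\Psi_{jk}(u_k)|\big).
$$
Combining the last two displays with (11) yields
$$
0.9\,r^*\le0.9\cdot201+323+\mathbb E\,\delta+1.4\,d+0.5\,r .
$$
Letting $r\downarrow r^*$ gives $0.4\,r^*\le504+\mathbb E\,\delta+1.4\,d$. The right-hand side of (12) is thus at most $236+0.25\,\mathbb E\,\delta+0.35\,d$. Substituting into (10), we conclude that
$$
nR^{\rm pair}(\beta)\le n\beta+236-0.75\,\mathbb E\,\delta-0.15\,d\le n\beta+250 .
$$
Since $1/n=K/N$, this proves Theorem 1. ∎

## Appendix B. Proof of Lemma 1

Fix $\mathcal D_{-k}$, and let $\xi,\xi'$ be independent and uniform on $(0,1)$. Put
$$
S(z,\xi)=\min\{\lambda:\ell_k(z,\lambda)\le\xi\}.
$$
Then $S(z,\xi)>\lambda$ if and only if $\ell_k(z,\lambda)>\xi$. For fixed $z$, this event has probability $\ell_k(z,\lambda)$.

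Let $\nu$ be the law of $S(z,\xi)$ when $z\sim P$. The randomized probability transform
$$
U(z,\xi,\xi')=\nu\big((S,\infty]\big)+\xi'\,\nu(\{S\}),\qquad S=S(z,\xi),
$$
is uniform on $[0,1]$ when $z\sim P$. Define
$$
L_k(z,u)=\Pr_{\xi,\xi'}\big(nU(z,\xi,\xi')<u\big).\tag{13}
$$
Monotonicity, left-continuity and the value of $\mu L_k(u)$ are immediate.

If $S\le\lambda$, then $nU\ge n\nu((\lambda,\infty])=\mu\ell_k(\cdot,\lambda)$. So $nU<\mu\ell_k(\cdot,\lambda)$ implies $S>\lambda$, which gives the stated inequality. Its two sides have the same integral, so they agree almost everywhere. ∎

## Appendix C. Proof of Lemma 2

We use the following exponential inequality.

**Lemma 4.** *Let $(z_1,\dots,z_n)$ have a positive density with respect to $P^n$ that changes by a factor of at most $e^{3\epsilon}$ when one coordinate is replaced. For every fixed function $F$ with $|F|\le1$,*
$$
\mathbb E\exp\Big\{\theta\Big(\sum_iF(z_i)-\mu F-\eta\|F\|\Big)\Big\}\le1 .
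$$

*Proof.* Consider the conditional density of $z_i$ given $z_1,\dots,z_{i-1}$. It integrates to one, and any two of its values have ratio at most $e^{3\epsilon}$. It therefore lies in $[e^{-3\epsilon},e^{3\epsilon}]$. By convexity,
$$
e^{\theta F}\le1+(e^\theta-1)F_+-(1-e^{-\theta})F_- .
$$
Our constants satisfy
$$
e^{3\epsilon}\,\frac{e^\theta-1}{\theta}<1.0498<1+\eta,\qquad e^{-3\epsilon}\,\frac{1-e^{-\theta}}{\theta}>0.952>1-\eta .
$$
Hence the conditional mean of $e^{\theta F(z_i)}$ is at most
$$
1+\theta(\mu F+\eta\|F\|)/n\le\exp\{\theta(\mu F+\eta\|F\|)/n\}.
$$
Iterating over $i$ proves the claim. ∎

We will also use
$$
\sum_{h\in\mathbb Z}e^{-\theta\eta|h|}=\coth(1/600)\le601,\qquad 1202\le e^{\theta c}.\tag{14}
$$

Given $\mathcal D_{-k}$ and $V_k=v$, the density of $\mathcal D_k$ is proportional to $e^{-\epsilon|v-\sigma_k|}$. For $h\in\mathbb Z$, Lemma 4 therefore applies to $F=\pm(L_k(v+h)-L_k(v))$, which has $\|F\|\le|h|$. It gives
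$$
\mathbb E\exp\big\{\theta\big(\pm(X_k(V_k+h)-X_k(V_k))-2\eta|h|\big)\big\}\le e^{-\theta\eta|h|}.
$$
Sum over $h$ and both signs. By (14) and Jensen's inequality, the supremum defining $\Xi_k$, restricted to integer $u$, has mean at most $c$.

For $u\in[v,v+1]$, Lemma 1 gives $X_k(v)-1\le X_k(u)\le X_k(v+1)+1$. Passing from integer to real $u$ thus adds at most $1+2\eta\le2$. This proves the first claim.

For the second claim, fix an example $z_i$ of $\mathcal D_k$. Let $V_k'$ be the value of $V_k$ after replacing $z_i$ by an independent copy, with the same $\zeta$. Then $V_k\ge V_k'-1$. Moreover, $(\mathcal D_{-k},V_k')$ is independent of $z_i$ and has the law of $(\mathcal D_{-k},V_k)$. Hence
$$
\mathbb E\,L_k(z_i,V_k)\ge\frac1n\,\mathbb E\,\mu L_k(V_k-1)\ge\frac1n\big(\mathbb E\,\mu L_k(V_k)-1\big).
$$
Summing over the $n$ examples gives $\mathbb E\,X_k(V_k)\ge-1$. ∎

## Appendix D. Proof of Lemma 3

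**The case $j=k$.** Put
$$
\Psi_{kk}(u)=\inf_{v\in\mathbb R}\{X_k(v)+2\eta|u-v|\}.
$$
This function is bounded by $n$ in absolute value and is $2\eta$-Lipschitz. Like $X_k$, it changes by at most one when an example of $\mathcal D_k$ is replaced. For every $v$,
$$
X_k(u_k)-X_k(v)\le2\Xi_k+2\eta|u_k-V_k|+2\eta|v-V_k|\le2\Xi_k+4\eta|u_k-V_k|+2\eta|u_k-v| .
$$
Thus $0\le X_k(u_k)-\Psi_{kk}(u_k)\le2\Xi_k+4\eta|u_k-V_k|$, and (11) follows from Lemma 2.

**The case $j\ne k$.** Condition on all folds other than $A=\mathcal D_k$ and $B=\mathcal D_j$. Then $L_j=L_j^A$ depends only on $A$, and $L_k=L_k^B$ depends only on $B$.

Write $V=V_j$. Let $\pi(v|A,B)=\Pr(V=v\,|A,B)$, and let $\pi(v|B)$ be its average over $A$. Both are positive, and both change by a factor of at most $e^\epsilon$ when one example of $B$ is replaced. Let $Q_v(\cdot|B)$ be the law with density $\pi(v|A,B)/\pi(v|B)$ with respect to $P^n$. It is the conditional law of $A$ given $B$ and $V=v$.

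Suppressing the dependence on $B$, define
$$
Y(A,v)=W_j(L_j^A(v)),\qquad H(A,v)=\|L_j^A(v)-L_k^B(v)\|,
$$
$$
\psi(v)=\int\big(Y(A',v)+\eta H(A',v)\big)\,Q_v(dA'|B),\qquad
\Psi_{jk}(u)=\inf_{v\in\mathbb Z}\{\psi(v)+2\eta|u-v|\}.
$$
The function $\Psi_{jk}$ is uniformly bounded and $2\eta$-Lipschitz, and it does not depend on $A$. Abbreviate $Y=Y(A,V)=X_j(V)$ and $H=H(A,V)$. Since $\Psi_{jk}(V)\le\psi(V)$,
$$
\mathbb E\big[\Psi_{jk}(V)-Y\big]\le\eta\,\mathbb E H.\tag{15}
$$

For a bound in the other direction, fix $h\in\mathbb Z$. Given $(A,B,V)$, draw $A'$ from $Q_{V+h}(\cdot|B)$. Given $(A,A')$ and $V=v$, the density of $B$ is proportional to
$$
\frac{\pi(v|A,B)\,\pi(v+h|A',B)}{\pi(v+h|B)},
$$
so it satisfies the hypothesis of Lemma 4. Under this conditioning, the function $F=L_j^A(V)-L_j^{A'}(V+h)$ is fixed. The triangle inequality through $L_k^B(V)$ and $L_k^B(V+h)$ gives
$$
\|F\|\le H+|h|+H(A',V+h).
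$$
Consequently,
$$
Y-\eta H-\big(Y(A',V+h)+\eta H(A',V+h)\big)-2\eta|h|\le W_j(F)-\eta\|F\|-\eta|h| .
$$
Lemma 4, together with Jensen's inequality for the average over $A'$, now yields
$$
\mathbb E\exp\big\{\theta\big(Y-\eta H-\psi(V+h)-2\eta|h|\big)\big\}\le e^{-\theta\eta|h|}.
$$
The supremum over $h$ of the expression multiplying $\theta$ is $T=Y-\eta H-\Psi_{jk}(V)$. By (14), $\mathbb E\,e^{\theta T_+}\le602$, and hence $\mathbb E\,T_+\le c$. Using $|a|=2a_+-a$ and (15), we get
$$
\mathbb E|Y-\Psi_{jk}(V)|\le2c+3\eta\,\mathbb EH.\tag{16}
$$

Now average over the remaining folds. We have
$$
H\le|V-u_j|+d_{jk}+|u_k-V|\le2|V-u_j|+2d_{jk}.
$$
Lemma 2, inequality (16) and the Lipschitz property give, in turn,
$$
\begin{aligned}
\mathbb E|X_j(u_j)-X_j(V)|&\le c+2+2\eta r_j,\\
\mathbb E|X_j(V)-\Psi_{jk}(V)|&\le2c+6\eta r_j+6\eta\,\mathbb E\,d_{jk},\\
\mathbb E|\Psi_{jk}(V)-\Psi_{jk}(u_k)|&\le2\eta r_j+2\eta\,\mathbb E\,d_{jk}.
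\end{aligned}
$$
Their sum is (11). ∎

## Appendix E. Proof of Theorem 2

**Reduction.** It suffices to find an example with the miscoverage loss, scores below $+\infty$, some level $\beta_0\le10^{-8}$, and excess risk at least $2c_0K/N$. Given such an example, add a label $y_\infty$ with probability zero and score $+\infty$. Use the loss
$$
a\,\mathbf 1\{y_\infty\notin\Gamma\}+(1-a)\,\mathbf 1\{y\notin\Gamma\},\qquad\text{where } a+(1-a)\beta_0=\beta .
$$
The new threshold at level $\beta$ equals the old one at level $\beta_0$. The excess risk is multiplied by $1-a\ge1/2$.

We take $c_0=10^{-13}$. If $K<10^{12}$, an untrained continuous score with $\beta_0=0$ has risk $1/(N+1)\ge2c_0K/N$. Assume from now on that $K\ge10^{12}$.

**The distribution.** We use a familiar device from lower bounds on generalization error: among very many independent features, a few have atypically small counts. Put
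$$
\gamma=10^{-6},\quad\kappa=2000,\quad p=\gamma/n,\quad m=\lfloor\gamma^2K\rfloor\ge1,\quad\beta_0=0.75\,\kappa m/N\le10^{-8}.
$$
Let $\pi_t=\Pr(\mathrm{Bin}(N,p)=t)$ and $M=\lceil\kappa/\pi_m\rceil$, so that $(M-1)\pi_m\le\kappa\le M\pi_m$. The input is constant. The label $y\in\{0,1\}^M$ has independent Bernoulli$(p)$ coordinates.

Let $C_j^k$ count the examples of fold $k$ with $y_j=1$. Put $C_j=\sum_kC_j^k$ and $C_j^{-k}=C_j-C_j^k$.

Set $\varrho=m/(\gamma K)\le\gamma$. Since $m\le Np=\gamma K$, for $1\le t\le m$ we have
$$
\frac{\pi_{t-1}}{\pi_t}=\frac{t(1-p)}{(N-t+1)p}\le\frac t{Np}\le\varrho .
$$
Also $\Pr(C_j\le t)\ge(1-\gamma)\Pr(C_j^{-k}\le t)$, because $\Pr(C_j^k=0)\ge1-\gamma$. Summing the geometric series gives
$$
\Pr(C_j^{-k}\le m)\le2\pi_m,\qquad\Pr(C_j^{-k}\le m-1)\le2\varrho\,\pi_m.\tag{17}
$$

**The scores.** Let $s_k=(-1)^k$ and $A_k=\{l:C_l^{-k}\le m\}$. Define
$$
T_k(j)=4mM^2|A_k|+\sum_{l\in A_k}l\Big(\sum_{k'\ne k}s_{k'}C_l^{k'}+s_k(m-C_l^{-k})\Big)-s_kj,
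$$
$$
\mathrm{NC}_k(y|\mathcal D_{-k})=\max\{T_k(j):y_j=1,\ C_j^{-k}\le m-1\},
$$
with $\max\emptyset=-\infty$. These quantities use only $\mathcal D_{-k}$.

Let $\mathcal E_i$ be the event that $C_i=m-1$ and $C_j\ge m$ for all $j\ne i$. These events are disjoint. Put
$$
A=\{l:C_l\le m\},\qquad T^*=4mM^2|A|+\sum_{l\in A}l\sum_ks_kC_l^k ,
$$
and note that $A\subseteq A_k$. On $\mathcal E_i$ there are two cases.

- If $A_k=A$, then $m-C_l^{-k}=C_l^k+\mathbf 1\{l=i\}$ for $l\in A$. Hence $T_k(j)=T^*+s_k(i-j)$.
- If $A_k\ne A$, then $T_k(j)>T^*$. Indeed, the leading terms differ by at least $4mM^2$, and the remaining terms differ by at most $2mM^2+M$.

In both cases $T_k(i)\ge T^*$. On $\mathcal E_i$, a test label with $y_i=1$ therefore has score at least $T^*$ under every model. Let $Q$ count the examples of $\mathcal D$ whose out-of-fold score is at least $T^*$. If $Q\le N\beta_0$, then $\lambda_{\beta_0}<T^*$, and such a test label is not covered.

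**Bounding $Q$.** An example of fold $k$ counted by $Q$ has $y_j=1$ for some $j$ with $C_j^{-k}\le m-1$ and $T_k(j)\ge T^*$. On $\mathcal E_i$, one of the following must hold:

- $j=i$;
- $C_j=m$ and $A_k=A$, which forces $s_k(i-j)>0$;
- $C_j=m$ and $A_k\ne A$;
- $C_j>m$, which forces $C_j^k\ge2$.

Accordingly, $Q\le m+Q_1+Q_2+Q_3$ on $\mathcal E_i$, where
$$
\begin{aligned}
Q_1&=\sum_{j\ne i}\mathbf 1\{C_j=m\}\sum_{k:\,s_k(i-j)>0}C_j^k,\\
Q_2&=\sum_{j\ne i}\sum_k\mathbf 1\{C_j=m\}\,C_j^k\sum_{l\ne i,j}\mathbf 1\{C_l^{-k}\le m,\ C_l^k\ge1\},\\
Q_3&=\sum_{j\ne i}\sum_kC_j^k(C_j^k-1)\,\mathbf 1\{C_j^{-k}\le m-1\}.
\end{aligned}
$$
These three variables do not involve coordinate $i$ of the data.

The terms of $Q_1$ are independent, and each involves at most $\lceil K/2\rceil$ folds in its inner sum. Hence $\mathbb E\,Q_1\le0.51\kappa m$ and $\operatorname{Var}Q_1\le\kappa m^2$. By Chebyshev's inequality, $\Pr(Q_1>0.61\kappa m)\le0.05$.

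We have $\Pr(C_l^k\ge1)\le\gamma$ and $\mathbb E[C_j^k(C_j^k-1)]\le\gamma^2$. With (17) and independence, these give
$$
\mathbb E\,Q_2\le\kappa m\cdot2\gamma\kappa=0.004\,\kappa m,\qquad\mathbb E\,Q_3\le2\kappa K\gamma^2\varrho=2\gamma\kappa m .
$$
By Markov's inequality, $\Pr(Q_2+Q_3>0.1\kappa m)\le0.05$. Finally, (17) shows that $C_j\le m-1$ for some $j\ne i$ with probability at most $2\gamma\kappa=0.004$.

Thus, given $C_i=m-1$, with probability at least $0.89$ the event $\mathcal E_i$ holds and $Q\le m+0.71\kappa m\le N\beta_0$. The test label independently has $y_i=1$ with probability $p$. Summing over $i$, we obtain
$$
R(\beta_0)\ge0.89\,M\pi_{m-1}\,p=0.89\,M\pi_m\frac{m(1-p)}{N-m+1}\ge0.88\,\frac{\kappa m}N .
$$
Since $m\ge\gamma^2K/2$, the excess over $\beta_0$ is at least $0.13\,\kappa m/N\ge10^{-10}K/N$. ∎

## Appendix F. Proof of Theorem 3

Let $g=n/q$. Split the $N+g=vg$ exchangeable examples into blocks $\mathcal B_a$ of size $g$, one for each point $a$ of the Steiner system.

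Each point $a$ lies on $(v-1)/q=K$ lines, and these lines partition the other points. Let $\mathcal D^{(a)}$ be the data set whose folds are
$$
\bigcup_{b\in\Lambda\setminus\{a\}}\mathcal B_b,\qquad\Lambda\text{ a line through }a .
$$
Run CV-CRC on $\mathcal D^{(a)}$. Let $\lambda_a$ be its threshold, and let $w_a$ be the average loss of its predictive set on $\mathcal B_a$. Exchangeability gives $\mathbb E\,w_a=R(\beta)$ for every $a$.

The model for the fold on $\Lambda$ is trained on the blocks outside $\Lambda$. By symmetry of the training, it is the same model for all $a\in\Lambda$. Denote its sets by $\Gamma_{\Lambda,\lambda}$.

Let $a^*$ minimize $\lambda_a$. For $b\ne a^*$, let $\Lambda$ be the line through $b$ and $a^*$. The predictive set built from $\mathcal D^{(b)}$ contains $\Gamma_{\Lambda,\lambda_b}$, which contains $\Gamma_{\Lambda,\lambda_{a^*}}$. Hence $g\,w_b$ is at most the total out-of-fold loss of the block $\mathcal B_b$ in the run on $\mathcal D^{(a^*)}$. Summing over $b$ and using (2), we find
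$$
\sum_{b\ne a^*}w_b\le N\beta/g=(v-1)\beta .
$$
Adding $w_{a^*}$ and taking expectations gives
$$
R(\beta)\le\beta+\frac1v\,\mathbb E\max_a(w_a-\beta).\tag{18}
$$
Since $w_a\le1$, this proves (7). No lower bound on the loss was used, so (7) also covers the losses unbounded below that are allowed in [1].

For (8), we may assume that the examples are i.i.d. Put $\rho_a=\mathbb E[w_a|\mathcal D^{(a)}]$. Hoeffding's lemma gives $\mathbb E\,e^{t(w_a-\rho_a)}\le e^{t^2/(8g)}$ for all $t$. Therefore
$$
\mathbb E\max_a(w_a-\rho_a)\le\sqrt{\frac{\log v}{2g}}.\tag{19}
$$

Apply the notation of Appendix A to $\mathcal D^{(a)}$. We have $n\rho_a\le u_k$ for every $k$, so (9) implies
$$
\rho_a-\beta\le\frac1K\sum_k\frac1n\sup_u|X_k(u)| .
$$
Attach independent variables $(\xi,\xi')$ to each example of fold $k$. The resulting $n$ variables $U$ of Appendix B are i.i.d. uniform. Let $\Delta_k$ be their Kolmogorov–Smirnov distance from the uniform law. By (13),
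$$
\frac1n\sup_u|X_k(u)|\le\mathbb E[\Delta_k|\mathcal D^{(a)}].
$$
The inequality $\Pr(\Delta_k>t)\le2e^{-2nt^2}$ of [12] gives $\mathbb E\,e^{n\Delta_k^2}\le3$. By Jensen's inequality, $\mathbb E\,e^{n(\rho_a-\beta)_+^2}\le3$. Summing over $a$ and applying Jensen's inequality again, we obtain
$$
\mathbb E\max_a(\rho_a-\beta)\le\sqrt{\frac{\log(3v)}n}.\tag{20}
$$
The right-hand sides of (19) and (20) add up to at most $2\sqrt{q\log(3v)/n}$. Substituting into (18) proves (8). ∎
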